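# Learning and Harsanyi's Doctrine When Nature's Moves Are Privately Observed

Claude

*Autonomous unpublished manuscript*

This paper asks whether learning justifies a common prior when each player sees only part of nature's moves. Nature is exogenous and has finitely many moves, each drawn with probability bounded below. The influence of moves older than $k$ periods is $O(k^{-1-\xi})$ for some $\xi>0$. Each prior is the sum of a reweighting of the truth, by a density bounded above and below, and a part that the player's own observations refute. We prove that (1) in games with $o(t)$ actions per player, the rationalizable actions at date $t$ become approximately the same as under the true common prior, in probability, and almost surely in any fixed game; (2) this can fail with $t+1$ actions; and (3) for Nash equilibrium it can fail in a single finite game. In that game, one player's opinion about two coins tossed in the first period reverses another player's action in every equilibrium, at every date.

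## 1. Introduction

Suppose that several agents start with different opinions about nature, observe her moves for a long time, and then play a game. *Harsanyi's doctrine* [1] tells the analyst to give them a common prior, so that they differ only in their information. A familiar defense is that experience erases initial opinions.

Leoni [2] proposes to turn this defense into a theorem, building on Blackwell and Dubins [3] and Kalai and Lehrer [4]. In his model every move of nature is revealed to everybody. The doctrine, however, was designed for games with private information. There a player may never learn what the others saw in the first periods, so her opinion on this point is never corrected. It then enters her beliefs about their beliefs.

We show that the answer in this setting depends on the solution concept. We assume that nature has full support and fading memory and that, unlike in [2], she does not react to the players. We also assume that any disagreement a player cannot refute has a bounded likelihood ratio.

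1. For rationalizability, the doctrine is learned. Subjective priors and the true common prior give approximately the same predictions in games whose number of actions is small relative to the length of the players' experience. This order of magnitude is exact.
2. For Nash equilibrium, it need not be learned. We construct one finite game whose equilibria under a subjective prior all remain far from every approximate equilibrium under the true prior, at all dates.

It is easy to see that beliefs of any fixed order forget the first periods. This does not prove the first result, because rationalizability can depend on arbitrarily high orders (Rubinstein [5]; Weinstein and Yildiz [6]). The main step is to show that here, with high probability and up to a small loss in payoff, a number of rounds of elimination proportional to the number of actions is enough.

For the second result we build a game that searches the past. If a designated player bases her action on the signal of some period, the best replies of the others lead her to the signal of the period before. Equilibrium is possible only at the first period. It is well known that subjective beliefs about irrelevant events can add equilibria (Aumann [7]). Here they change all the equilibria.

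Learning without a common prior is studied by Nyarko [8] and by Dekel et al. [9], for players who receive feedback from play. Lipman [10] shows that finitely many orders of belief say little about whether a common prior exists. We compare predictions in the manner of the strategic topology of Dekel et al. [11]; see also Chen et al. [12]. The closest results on learning are those of Cripps et al. [13, 14], who ask when a parameter that everybody learns becomes approximate common knowledge under a common prior. Our question includes disagreements that nobody can resolve, so posteriors over histories need not merge. Simon and Tomkowicz [15] give a Bayesian game with a continuum of types and no approximate equilibrium. Our second result is related in spirit, but its type spaces are finite. The methods we borrow are credited where they are used.

Section 2 presents the model and Section 3 the main results. Section 4 derives them from four intermediary results. Section 5 gives counterexamples and concluding remarks, and the Appendices contain the technical proofs.

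## 2. The Model

There are $n$ players, and the periods are $t=1,2,\dots$.

*2.1. Nature's Moves.* In period $t$ nature draws $z_t$ from a finite set $Z$. This move lists the current state and all current signals. After a finite history $h$ she uses the distribution $\nu(h)$. Let $\mu$ be the induced law of the path $z=(z_1,z_2,\dots)$. We assume the following throughout.

**(N)** There are $\gamma,\xi,C_0>0$ such that $\nu(h)(\omega)\ge\gamma$ for all $h$ and $\omega\in Z$, and
$$|\log\nu(h)(\omega)-\log\nu(h')(\omega)|\le C_0(k+1)^{-1-\xi}$$
whenever $h$ and $h'$ have the same length and agree in their last $k\ge0$ periods.

Stationarity is not required. Markov chains with positive transitions satisfy (N).

*2.2. Information and Beliefs.* For a partition $\pi$ of $Z$, let $\mathcal F^\pi_t$ be the $\sigma$-algebra generated by the cells of $\pi$ containing $z_1,\dots,z_t$. Write $\mathcal F_t$ for the partition into singletons.

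Player $i$ has an arbitrary partition $\pi_i$, and her information at date $t$ is $\mathcal F^i_t=\mathcal F_t^{\pi_i}$. A *type* of player $i$ at date $t$ is an atom of $\mathcal F^i_t$. Her realized type is $\tau_i=\tau_i(z)$.

Player $i$ has a prior $P^i$ on $Z^\infty$ and updates it by Bayes' rule. The profile $P=(P^1,\dots,P^n)$ is commonly known. The profile in which everybody holds the true prior is also denoted by $\mu$. Our assumption on beliefs is the following.

**(B)** There is $M\ge1$ such that $P^i=\varphi_i\mu+\lambda_i$ for every $i$, where $1/M\le\varphi_i\le M$ and $\lambda_i$ is a nonnegative measure carried by a $\mu$-null event of $\mathcal F^i_\infty$.

The lower bound on $\varphi_i$ is a grain of truth. The measure $\lambda_i$ collects theories that the player's observations will refute, and these need not satisfy (N). The density $\varphi_i$ allows, for example, any full-support opinion about the first periods.

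*2.3. Payoffs.* A *game at date $t$* consists of finite action sets $\Sigma_i$ and measurable payoffs $u_i(x,\theta_t)\in[0,1]$. Here $x\in\prod_i\Sigma_i$ and $\theta_t=(z_t,z_{t+1},\dots)$. Actions are not observed and do not affect nature, so each date can be analyzed separately. In examples we use bounded payoffs, which can be rescaled to $[0,1]$.

*2.4. Solution Concepts.* Fix a game at date $t$ and a profile $P$. A *conjecture* of player $i$ is a measurable map $\kappa:Z^\infty\to\Delta(\Sigma_{-i})$. Given a family $A$ of nonempty sets $A_j(\tau)\subseteq\Sigma_j$, the conjecture is *consistent* with $A$ if $\kappa(z)$ is supported on $\prod_{j\ne i}A_j(\tau_j(z))$ for every $z$. An action is an *$\alpha$-best reply* to $\kappa$ for type $\tau$ if no action improves on it by more than $\alpha$ under $P^i(\cdot\mid\tau)$.

**Definition 1.** Let $R^0_i(\tau;P,\alpha)=\Sigma_i$. Let $R_i^{k+1}(\tau;P,\alpha)$ be the set of $\alpha$-best replies to conjectures consistent with $R^k(P,\alpha)$. The *$\alpha$-rationalizable* actions form the set $R_i(\tau;P,\alpha)=\bigcap_kR^k_i(\tau;P,\alpha)$.

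This is interim correlated rationalizability [11, 16]. The sets are nonempty and decrease with $k$. We use two elementary facts.

**(F1)** If every action in a family $A$ is an $\alpha$-best reply to a conjecture consistent with $A$, then $A\subseteq R(P,\alpha)$. The family $R(P,\alpha)$ itself has this property.

**(F2)** An $\alpha$-best reply remains an $(\alpha+2q)$-best reply if the conjecture is changed on an event of conditional probability at most $q$. The same holds if the posterior is changed by at most $q$ in the sup-norm over events.

**Definition 2.** The *strategic distance* $D_t(P,Q)(z)$ is the infimum of the $\varepsilon>0$ such that, for every $i$ and $\alpha\ge0$,
$$R_i(\tau_i;P,\alpha)\subseteq R_i(\tau_i;Q,\alpha+\varepsilon)\quad\text{and}\quad R_i(\tau_i;Q,\alpha)\subseteq R_i(\tau_i;P,\alpha+\varepsilon).$$

It depends on the game and satisfies the triangle inequality.

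**Definition 3.** A strategy assigns a mixed action to each type, and players randomize independently. A strategy profile is a *Nash $\varepsilon$-equilibrium under $P$* if no player $i$ can raise her expected payoff under $P^i$ by more than $\varepsilon$.

Exact equilibria exist, since types and actions are finite in number.

## 3. The Main Results

The first result gives a learning foundation for Harsanyi's doctrine with private information.

**Theorem 4.** *Assume (N) and (B). For every $t$, take any game at date $t$ with at most $m_t$ actions per player.*

1. *If $m_t=o(t)$, then $D_t(P,\mu)\to0$ in $\mu$-probability.*
2. *If $m_t=O(t^\beta)$ for some $\beta<1$, then $D_t(P,\mu)\to0$ for $\mu$-almost every path.*

Thus, in a fixed game and for every $\varepsilon>0$, there is almost surely a date after which every rationalizable action is $\varepsilon$-rationalizable under the true common prior, and conversely. Section 5.1 shows that $o(t)$ cannot be replaced by $t+1$.

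The second result shows that the same assumptions give no such foundation for equilibrium.

**Theorem 5.** *There exist a Markov nature satisfying (N), finitely many players with priors $P$ satisfying (B), a finite game whose payoffs depend only on the actions and on the current move $z_t$, and $\varepsilon>0$, with the following property. One player has the two actions Left and Right, and at every date $t$:*

1. *in every Nash $\varepsilon$-equilibrium under $\mu$, she plays Left with probability at least $9/10$;*
2. *in every Nash $\varepsilon$-equilibrium under $P$, she plays Right with probability at least $9/10$.*

*The game and $\varepsilon$ do not depend on $t$. All players but one hold the true prior, and that one is mistaken only about the correlation of two coins tossed in period 1.*

In this example every player forecasts her own signals correctly from the start. Since the theorem concerns all equilibria, no rule of equilibrium selection restores the doctrine.

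## 4. Proofs and Intermediary Results

*4.1. Rationalizability.* Theorem 4 rests on three propositions. The first says that an opinion about the first periods needs a number of rounds of order $t$ to reach the present.

**Proposition 6.** *For every $\varepsilon>0$ there is an integer $\ell$ with the following property. Suppose that all priors in $Q$ and $Q'$ have positive $\mathcal F_T$-measurable densities with respect to $\mu$. Then, in every game at date $t$,*
$$R^k_i(\tau;Q,\alpha)\subseteq R_i^k(\tau;Q',\alpha+2\varepsilon)$$
*for all $i,\tau,\alpha$ and all $k\le(t-1-T)/\ell$.*

The second says that an unlikely event cannot spread far through higher-order beliefs.

**Proposition 7.** *For every $q\in(0,1)$ there is $K$ with the following property. For any events $E_t\in\mathcal F_t$, $t\ge1$, there are events $\bar E_t\in\mathcal F_t$ with $\bar E_t\supseteq E_t$ such that*

1. *$\mu(\bigcup_t\bar E_t)\le K\mu(\bigcup_tE_t)$;*
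2. *$\mu(\bar E_t\mid\mathcal F^i_t)\le q$ outside $\bar E_t$, for all $i$ and $t$.*

The complement of $\bar E_t$ is thus $(1-q)$-evident in the sense of Monderer and Samet [17]. Kajii and Morris [18] prove a bound of this form at a single date, for arbitrary common-prior spaces, when $1-q<1/n$. We need it for small $q$.

Call a type $\tau$ *clear* if it is not contained in $\bar E_t$. A clear type satisfies $\mu(\bar E_t\mid\tau)\le q$ and is not contained in $E_t$. Outside $\bar E_t$, all realized types are clear.

The third proposition bounds the depth of reasoning that matters, independently of the date.

**Proposition 8.** *For all $M\ge1$, $\varepsilon>0$ and integers $j\ge1$ there is $K_j$ with the following property. Let each $Q^i$ be proportional to $\mu$ times a function with values in $[1/M,M]$. Then, at every date, in every game with at most $m$ actions per player, and for all $\alpha\ge0$ and $k\ge1$,*
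$$\mu\big(R^k_i(\tau_i;Q,\alpha)\not\subseteq R_i(\tau_i;Q,\alpha+\varepsilon)\text{ for some }i\big)\le K_j(m/k)^j .$$

*Proof of Theorem 4.* Fix $\varepsilon,\eta\in(0,1)$. Let $\varphi_i^T=E_\mu[\varphi_i\mid\mathcal F_T]$, and let $Q^i$ be the probability proportional to $\varphi_i^T\mu$.

We first compare $P$ with $Q$. For a type $\tau$ of player $i$, the sup-norm distance between $P^i(\cdot\mid\tau)$ and $Q^i(\cdot\mid\tau)$ is at most
$$2M\Big(E_\mu\big[\,|\varphi_i-\varphi_i^T|\;\big|\;\tau\big]+\frac{\lambda_i(\tau)}{\mu(\tau)}\Big).\tag{1}$$
Along $\mu$-almost every path the second term tends to zero, because $\lambda_i$ and $\mu$ are singular on $\mathcal F^i_\infty$. By Doob's maximal inequality, the supremum of the first term over all dates tends to zero in probability as $T\to\infty$.

Let $E_t$ be the event that (1) exceeds $\varepsilon$ for some player at date $t$. Choose $T$ and $t_0$ so that $\mu(\bigcup_{t\ge t_0}E_t)\le\eta$. Apply Proposition 7 to these events, with empty events before $t_0$ and with $q=\varepsilon/M^2$. The constant $K$ does not depend on $\eta$.

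For $t\ge t_0$, a clear type has posteriors under $P$ and $Q$ within $\varepsilon$ of each other, and $Q^i(\bar E_t\mid\tau)\le\varepsilon$. Define
$$A_i(\tau)=\begin{cases}R_i(\tau;P,\alpha)\cup R_i(\tau;Q,0)&\text{if $\tau$ is clear,}\\ R_i(\tau;Q,0)&\text{otherwise.}\end{cases}$$
A conjecture consistent with $R(P,\alpha)$ becomes consistent with $A$ after a change on $\bar E_t$. By (F2), used twice, and (F1), we get $A\subseteq R(Q,\alpha+4\varepsilon)$. The reverse comparison is the same, except that the conjecture is changed before the posterior. Hence $D_t(P,Q)\le4\varepsilon$ for all $t\ge t_0$, outside one event of probability at most $K\eta$.

We next compare $Q$ with $\mu$. Let $k=k_t=\lfloor(t-1-T)/\ell\rfloor$, with $\ell$ from Proposition 6. Propositions 6 and 8 give, at the realized types,
$$R(Q,\alpha)\subseteq R^{k}(Q,\alpha)\subseteq R^{k}(\mu,\alpha+2\varepsilon)\subseteq R(\mu,\alpha+3\varepsilon),$$
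except with probability $O((m_t/t)^j)$. The same holds with $Q$ and $\mu$ exchanged. Apply this to the multiples of $\varepsilon$ in $[0,1+\varepsilon]$, and note that every action is $1$-rationalizable. Then $D_t(Q,\mu)\le4\varepsilon$, except with probability $O((m_t/t)^j)$.

This probability tends to zero in case 1. In case 2 it is summable for large $j$, so the Borel–Cantelli lemma applies. Letting $\eta\to0$ and then $\varepsilon\to0$ proves both claims. $\square$

*4.2. Equilibrium.* Let $z_s=(a_s,b_s,r_s,y_s,w_s)\in\{-1,1\}^5$. All the $a_s,b_s,r_s$ are independent fair coins. Put $c_s=a_sb_s$ and $a_0=0$. Given these coins, the $y_s$ and $w_s$ are independent, with respective means
$$\frac{a_s+b_s+c_s}{4}\qquad\text{and}\qquad\frac{b_s+a_{s-1}}{4}.\tag{2}$$
This is a Markov chain with positive transitions.

Each player observes one of the *streams* $a,b,c,y,w,r$, or observes nothing. At date $t$, write $E_g$ for conditional expectation given the first $t$ terms of stream $g$, and $\|\cdot\|$ for the $L^2$ norm.

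Most players will have quadratic losses. We say that a player has *target* $G$ if her payoff from action $x$ is $-(x-G)^2$, where $G$ depends on $z_t$ and on the actions of the others. Her actions form a finite grid of mesh at most $\zeta$ in an interval containing the range of $G$.

Given her stream $g$, her random action $X$ is independent of $G$. Her expected loss is therefore $\|X-E_gG\|^2$ plus a term she does not control, and she can make the first term at most $\zeta^2$. So in every Nash $\zeta^2$-equilibrium, under her prior,
$$\|X-E_gG\|\le2\zeta.\tag{3}$$

**Proposition 9.** *For this nature and every $\eta>0$ there are a finite game and $\varepsilon>0$, independent of $t$, with the following properties. Payoffs depend only on the actions and on $a_t$. Player 0 observes $a$ and has actions in $[-1,1]$. At every date, in every Nash $\varepsilon$-equilibrium under $\mu$, her action satisfies $\|X_0-a_1\|\le\eta$.*

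*Proof of Theorem 5.* Take the game of Proposition 9 with $\eta=1/40$. Add two players who do not affect the payoffs of the original ones.

The first observes $r$ and has target $X_0$. Call her action $X'$. The second observes nothing, and receives $0$ from Left and $(X')^2-1/8$ from Right. In the profile $P$, the observer of $r$ holds the prior
$$\mu'=(1+a_1r_1/2)\,\mu,\tag{4}$$
and everybody else holds $\mu$. Thus (B) is satisfied.

The stream $a$ has the same law under $\mu$ and $\mu'$, and so does the stream $r$. For small $\varepsilon$, any $\varepsilon$-equilibrium under either profile therefore has $\|X_0-a_1\|\le1/40$ under both measures. With a fine grid, (3) gives $\|X'-E_ra_1\|\le1/20$ under the prior of the observer of $r$.

Now $E_ra_1$ equals $0$ under $\mu$ and $r_1/2$ under $\mu'$. The expected payoff from Right is thus below $-1/16$ in the first case and above $1/16$ in the second. The inferior action has probability at most $16\varepsilon$. Take $\varepsilon\le1/160$ and rescale payoffs and $\varepsilon$ together. $\square$

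## 5. Concluding Remarks

*5.1. The Number of Actions.* Theorem 4 fails with $m_t=t+1$. Take the nature of Section 4.2 and five players who observe $r,a,w,b,y$, respectively. The first holds the prior (4), and the others hold $\mu$. Consider the list
$$r_1,\ a_1,\ w_2,\ b_2,\ y_2,\ a_2,\ w_3,\ \dots,\ y_t,\ a_t .$$
Each player has a safe action worth $0$ and one action for each entry that she observes. The action of the last entry pays $\min(a_t,0)$. The action of any other entry pays $7/16$ if the action of the next entry is played, and $-9/16$ otherwise.

Consider an entry other than the first and the last. Its observer believes that the next entry equals $1$ with probability $5/8$ if her own entry is $1$, and with probability $3/8$ otherwise. The safe action is always rationalizable. By backward induction along the list, the action of each entry after the first is rationalizable when that entry is $1$. When the entry is $-1$, it is not $\alpha$-rationalizable for $\alpha<1/16$.

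If $r_1=1$, the first player assigns probability $3/4$ to $a_1=1$ under (4), so her risky action is rationalizable. Under $\mu$ this probability is $1/2$, and the action loses at least $1/16$. Hence $D_t(P,\mu)$ is bounded away from zero on the event $r_1=1$.

*5.2. Absolute Continuity.* Assumption (B) cannot be replaced by mutual absolute continuity. The following example adapts the contagion of [5], as does the counterexample in [14].

Each period nature draws three independent fair bits. Player 1 sees the first and player 2 the second, and nobody sees the third, $o_t\in\{0,1\}$. Let $N_i$ be the first period in which player $i$ sees a $1$.

Both players hold the following prior. The pair $(N_1,N_2)$ has probability proportional to $2^{-\min(N_1,N_2)}4^{-|N_1-N_2|}$. Given this pair, the undetermined bits are independent. They are fair, except that $o_s=1$ has probability $1/10$ for $s<\max(N_1,N_2)$. This prior is equivalent to $\mu$.

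Abstaining pays $0$. Investing pays $o_t-1/4$, less $7$ if the opponent abstains. Under $\mu$, investing is rationalizable for every type.

Under the subjective prior, a type with $N_i>t$ expects at most $-3/20$ from investing. A type with $N_i=k\le t$ assigns probability at least $1/7$ to $N_j>k$. By backward induction on $k$, investing is not $1/10$-rationalizable for any type, at any date.

*5.3. Scope.* We have not treated observed actions, or a nature that reacts to them. In that case (N) becomes a restriction on behavior, and we do not claim that optimal behavior satisfies it. The number of players in Theorem 5 is fixed but large, and we do not know whether two suffice.

## Appendices

## A. Proof of Proposition 6

Put $V(j)=\sum_{k\ge j}C_0(k+1)^{-1-\xi}$. Fix a horizon $N$ and nonempty sets $C_1,\dots,C_N\subseteq Z$. For any history $h$ of length $b$, let $\mu_h$ be the law of $(z_{b+1},\dots,z_N)$ given $h$ and given $z_s\in C_s$ for $b<s\le N$. If $h$ and $h'$ have the same length and agree in their last $j$ periods, multiplying the bounds in (N) and normalizing gives
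$$e^{-2V(j)}\le\mu_h/\mu_{h'}\le e^{2V(j)}.\tag{A.1}$$

**Lemma A.1.** *There is $\psi(\ell)=O(\ell^{-\xi/2})$, independent of $N$ and of the sets $C_s$, such that for all $h,h'$ of length $b$ the laws of $(z_s)_{b+\ell<s\le N}$ under $\mu_h$ and $\mu_{h'}$ are within a factor $e^{\psi(\ell)}$ of each other.*

*Proof.* Let $j=\lfloor\sqrt\ell\rfloor$ and $c=e^{-2V(0)}$. Draw the two continuations in at most $j$ successive blocks of length $j$. Couple each pair of blocks maximally, and stop at the first pair that coincide. By (A.1), each attempt succeeds with conditional probability at least $c$. Let $H,H'$ be the histories at the end.

Fix a value of $(z_s)_{b+\ell<s\le N}$, and let $p(g)$ be its probability under $\mu_g$. Optional stopping gives $p(h)=Ep(H)$ and $p(h')=Ep(H')$.

After a success, $p(H)\le e^{2V(j)}p(H')$. After $j$ failures, $p(H)\le p(g)/c$ for every $g$ of length $b+j^2$, and averaging over the continuations $g$ of $h'$ gives $p(H)\le p(h')/c$. Thus
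$$p(h)\le\big(e^{2V(j)}+(1-c)^j/c\big)\,p(h').$$
Since $V(j)=O(j^{-\xi})$, the lemma follows. $\square$

Choose $\ell$ with $\psi(\ell)\le\varepsilon$, and put $b_k=t-1-k\ell$. We prove by induction that, if $b_k\ge T$ and the types $\tau,\tau'$ of a player agree after period $b_k$, then
$$R_i^k(\tau;Q,\alpha)\subseteq R_i^k(\tau';Q',\alpha+2\varepsilon).$$
This is trivial for $k=0$.

Let $\tau,\tau'$ agree after period $b_{k+1}\ge T$. The posteriors $Q^i(\cdot\mid\tau)$ and $Q'^i(\cdot\mid\tau')$ are mixtures of the same measures, obtained by conditioning $\mu$ on a history of length $b_{k+1}$ and on the common later observations. By Lemma A.1, with $N\to\infty$, the two laws of $y=(z_s)_{s>b_k}$ are within $\varepsilon$ in the sup-norm.

Take a conjecture $\kappa$ consistent with $R^k(Q,\alpha)$. Define $\kappa'(y)=\sum_hp(h\mid y)\kappa(hy)$, where $p(\cdot\mid y)$ is a version of the conditional law of the first $b_k$ moves under $Q^i(\cdot\mid\tau)$. By the induction hypothesis, $\kappa'$ is consistent with $R^k(Q',\alpha+2\varepsilon)$.

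Since $\theta_t$ is a function of $y$, the two conjectures give the same payoffs under $Q^i(\cdot\mid\tau)$. Passing to the other law of $y$ changes each payoff difference by at most $2\varepsilon$. This completes the induction, and $\tau=\tau'$ gives the proposition. $\square$

## B. Proof of Proposition 7

Let $\pi\wedge\rho$ denote the finest common coarsening of two partitions.

**Lemma B.1.** *There is $\delta\in(0,1)$ such that, for all partitions $\pi,\rho$, all $t$, all $A\in\mathcal F_t^\pi$, all $q\in(0,1)$ and every atom $G$ of $\mathcal F_t^{\pi\wedge\rho}$,*
$$\mu\big(\{\mu(A\mid\mathcal F^\rho_t)>q\}\mid G\big)\le q^{-4}\mu(A\mid G)^{1+\delta}.$$

For independent periods, inequalities of this kind go back to Ahlswede and Gács [19]. We use a recursion on entropy in the manner of Cesi [20], Dai Pra et al. [21] and Caputo and Parisi [22].

*Proof.* On a finite probability space, for $f\ge0$, write
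$$\operatorname{Ent}(f\mid\mathcal A)=E\big[f\log(f/E[f\mid\mathcal A])\big],$$
and write $\operatorname{Ent}(f)$ when $\mathcal A$ is trivial. This is convex in $f$. For $\mathcal A\subseteq\mathcal B$ it satisfies the chain rule
$$\operatorname{Ent}(f\mid\mathcal A)=\operatorname{Ent}(f\mid\mathcal B)+\operatorname{Ent}(E[f\mid\mathcal B]\mid\mathcal A).$$
Say that $(\mathcal A,\mathcal B)$ *has constant* $\delta$ if, for all $f\ge0$,
$$\delta\operatorname{Ent}(f)\le\operatorname{Ent}(f\mid\mathcal A)+\operatorname{Ent}(f\mid\mathcal B).\tag{B.1}$$
We need three standard facts.

(i) Changing the measure by a factor at most $e^\eta$ changes each $\operatorname{Ent}(f\mid\mathcal A)$ by a factor at most $e^\eta$ (Holley and Stroock [23]). Indeed, $\operatorname{Ent}(f\mid\mathcal A)$ is the infimum of $E[f\log(f/g)-f+g]$ over positive $\mathcal A$-measurable $g$, and the integrand is nonnegative.

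(ii) If $\mathcal A_1,\dots,\mathcal A_k$ are independent, then $\sum_j\operatorname{Ent}(E[f\mid\mathcal A_j])\le\operatorname{Ent}(f)$. By the chain rule, $(k-1)\operatorname{Ent}(f)\le\sum_j\operatorname{Ent}(f\mid\mathcal A_j)$.

(iii) If $(\mathcal A_1,\mathcal B_1)$ and $(\mathcal A_2,\mathcal B_2)$ have constant $\delta$ on two spaces, so does $(\mathcal A_1\vee\mathcal A_2,\mathcal B_1\vee\mathcal B_2)$ on their product (compare [22, Lemma 3.2]). To see this, let $\mathcal X$ be the $\sigma$-algebra of the first factor and $g=E[f\mid\mathcal X]$. The chain rule and convexity give
$$\operatorname{Ent}(f\mid\mathcal A_1\vee\mathcal A_2)\ge\operatorname{Ent}(f\mid\mathcal X\vee\mathcal A_2)+\operatorname{Ent}(g\mid\mathcal A_1).$$
Add the same inequality for $\mathcal B$. The right side is then at least $\delta\operatorname{Ent}(f\mid\mathcal X)+\delta\operatorname{Ent}(g)=\delta\operatorname{Ent}(f)$.

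Fix $\pi,\rho$. A *box* is an event $\{z_s\in C_s\text{ for }s\le t\}$ in which each $C_s$ is a singleton or a cell of $\pi\wedge\rho$. Its *width* is the length of the smallest interval containing all $s$ with $|C_s|>1$. Let $\delta(L)\le1$ be the best constant for $(\mathcal F^\pi_t,\mathcal F^\rho_t)$ valid for $\mu$ conditioned on any box of width at most $L$, at any date.

*Step 1: $\delta(L)>0$ for each $L$.* Give one cell of $\pi\wedge\rho$ the uniform law. On this finite space $\operatorname{Ent}(f)\le C\operatorname{Var}(\sqrt f)$ for some $C$, and always $\operatorname{Ent}(f\mid\mathcal A)\ge E\operatorname{Var}(\sqrt f\mid\mathcal A)$. The sum of the expected conditional variances given $\pi$ and given $\rho$ is a quadratic form that vanishes only on constants. So (B.1) holds on the cell with a positive constant.

In a box of width at most $L$, any two histories have probabilities within a factor $\gamma^{-L}e^{V(0)}$. Now apply (iii) to the uniform law, and then (i).

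*Step 2: $\inf_L\delta(L)>0$.* Let $L$ be large and take a box of width between $2L/3$ and $L$. Put $c=\xi/(4+\xi)$, $k=\lfloor L^c\rfloor$ and $\ell=\lfloor L/(10k)\rfloor$. In the middle third of its interval, place $k$ blocks of length $\ell$ separated by gaps of length $\ell$. Let $\mathcal A_j$ be generated by the moves in block $j$.

By Lemma A.1, the joint law of the blocks is within a factor $e^{k\psi(\ell)}$ of the product of its marginals. Replace it by that product, keeping the conditional law of the other moves. Facts (i) and (ii) show that, under the original measure, some $j$ satisfies
$$\operatorname{Ent}(f\mid\mathcal A_j)\ge(1-1/k)\,e^{-2k\psi(\ell)}\operatorname{Ent}(f).$$

Condition on the moves in block $j$, and let $x$ and $y$ be the moves before and after it. Fix possible values $x_0,y_0$. By (A.1) and Bayes' rule, the law of $(x,y)$ is within a factor $e^{4V(\ell)}$ of the product of the law of $x$ given $y_0$ and the law of $y$ given $x_0$. Both factors come from boxes of width at most $2L/3$. By (i), (iii) and the chain rule,
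$$\operatorname{Ent}(f\mid\mathcal F^\pi_t)+\operatorname{Ent}(f\mid\mathcal F^\rho_t)\ge\operatorname{Ent}(f\mid\mathcal F^\pi_t\vee\mathcal A_j)+\operatorname{Ent}(f\mid\mathcal F^\rho_t\vee\mathcal A_j)\ge e^{-8V(\ell)}\delta(2L/3)\operatorname{Ent}(f\mid\mathcal A_j).$$
Each of $1/k$, $k\psi(\ell)$ and $V(\ell)$ is $O(L^{-c})$. Thus $\delta(L)\ge(1-O(L^{-c}))\,\delta(2L/3)$, and the errors are summable along a geometric sequence. As there are finitely many partitions, one $\delta\in(0,1)$ works for all of them and all boxes.

*Step 3.* Work under $\mu_G=\mu(\cdot\mid G)$, noting that $G$ is a box. Let $B=\{\mu(A\mid\mathcal F^\rho_t)>q\}$, and assume $\mu_G(B)>0$. Put $f=1_{A\cap B}$ and $p=\mu_G(A\cap B)\ge q\mu_G(B)$.

Then $\operatorname{Ent}(f)=p\log(1/p)$. Jensen's inequality gives $\operatorname{Ent}(E[f\mid\mathcal F_t^\pi])\ge p\log(1/\mu_G(A))$, and similarly for $\rho$ and $B$. By the chain rule, (B.1) yields $p^{2-\delta}\le\mu_G(A)\mu_G(B)$. Hence $\mu_G(B)^{1-\delta}\le q^{-2}\mu_G(A)$. Raising this to the power $1+\delta$ proves the lemma. $\square$

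An *item* is a pair $(A,\pi)$, where $A=(A_t)_{t\ge1}$ and $A_t\in\mathcal F_t^\pi$. Its *size* is $|A|=\mu(\bigcup_tA_t)$.

**Lemma B.2.** *Given an item $(A,\pi)$, a partition $\rho$ and $p,\vartheta\in(0,1)$, there are items $(B,\pi\wedge\rho)$ and $(B',\rho)$ such that*
$$|B|\le|A|/\vartheta,\qquad|B'|\le32\gamma^{-1}p^{-5}\vartheta^\delta|A|,$$
*and $\mu(A_t\mid\mathcal F_t^\rho)\le p$ outside $B_t\cup B'_t$, for every $t$.*

*Proof.* Put $\sigma=\pi\wedge\rho$ and $m_s=\mu(\bigcup_tA_t\mid\mathcal F^\sigma_s)$ for $s\ge0$. Define
$$B_t=\{\max_{s\le t}m_s>\vartheta\},\qquad B'_t=\{\mu(A_t\mid\mathcal F_t^\rho)>p\}\setminus B_t .$$
Doob's inequality bounds $|B|$. If $m_0>\vartheta$, every $B'_t$ is empty, so assume $m_0\le\vartheta$.

Fix $N$, and let $T$ be the minimum of $N$ and the first $s$ with $m_s>\vartheta$. By (N), $m_s\le m_{s-1}/\gamma$, so $m_T\le\vartheta/\gamma$. Let $A^\circ=\bigcup_t(A_t\cap\{t\le T\})$ and $Y=\mu(A^\circ\mid\mathcal F^\rho_T)$. Applying Lemma B.1 on each atom of $\mathcal F^\sigma_T$ and summing gives
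$$\mu(Y>p/2)\le16p^{-4}(\vartheta/\gamma)^\delta|A|.$$

For $t\le N$, on $B'_t$ we have $T\ge t$ and hence $E[Y\mid\mathcal F_t^\rho]>p$. It follows that $\mu(Y>p/2\mid\mathcal F^\rho_t)>p/2$ there. By Doob's inequality, $\mu(\bigcup_{t\le N}B'_t)\le(2/p)\,\mu(Y>p/2)$. Let $N\to\infty$. $\square$

We now prove the proposition. Put $p_0=\min(q/2,\gamma/32)$ and $p_k=p_0(4n)^{-k}$. Write $|\pi|$ for the number of cells of $\pi$, and define exponents downward from $j=|Z|$ by
$$e(|Z|)=0,\qquad b(j)=\frac{e(j)+7}{\delta},\qquad e(j-1)=e(j)+b(j)+1.$$

Generation $0$ consists of the sequence $E=(E_t)$ with the partition into singletons. Let $(A,\pi)$ belong to generation $k$. For each player $i$ such that $\pi_i$ does not refine $\pi$, apply Lemma B.2 with $\rho=\pi_i$, $p=p_k$ and $\vartheta=p_k^{b(|\pi|)}$. Put the two resulting items in generation $k+1$. Generation $k$ then has at most $(2n)^k$ items.

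Give an item $(A,\pi)$ of generation $k$ the weight $|A|p_k^{e(|\pi|)}$. Each item it produces has at most $p_k$ times this weight. For $B$, this holds because $|\pi\wedge\pi_i|<|\pi|$. For $B'$, it holds because $|B'|\le p_k^{-6}p_k^{e(|\pi|)+7}|A|$. The total size of all items is therefore at most
$$|E|\sum_{k\ge0}(2n)^k\,p_0\cdots p_{k-1}\,p_k^{-e(1)}=K|E|.$$
The series converges because $p_0\cdots p_{k-1}\le(4n)^{-k(k-1)/2}$.

Let $\bar E_t$ be the union of the $t$-th terms of all items. This gives claim 1.

Outside $\bar E_t$, every item $(A,\pi)$ of generation $k$ satisfies $\mu(A_t\mid\mathcal F^i_t)\le p_k$. Indeed, this probability is zero if $\pi_i$ refines $\pi$, and Lemma B.2 applies otherwise. Since $\sum_k(2n)^kp_k\le q$, claim 2 follows. $\square$

## C. Proof of Proposition 8

We omit $Q$ from the notation, and we may assume $\varepsilon<1$. Put $\varepsilon'=\varepsilon/j$, and take $K$ from Proposition 7 with $q=\varepsilon'/(2M^2)$. For $\beta\ge\alpha$, define two events in $\mathcal F_t$:

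- $W(k,\beta)$: some realized type has an action in $R^k(\alpha)\setminus R(\beta)$;
- $E(k,\beta)$: some realized type has an action in $R^k(\alpha)\setminus(R^{k+1}(\alpha)\cup R(\beta))$.

We claim that
$$\mu(W(k,\beta+\varepsilon'))\le K\mu(E(k,\beta)).\tag{C.1}$$
Apply Proposition 7 with $E_t=E(k,\beta)$ and empty events at other dates. Let the family $A$ equal $R^k(\alpha)\cup R(\beta)$ at clear types and $R(\beta)$ at the others.

An action in $R(\beta)$ is a $\beta$-best reply to a conjecture consistent with $A$. Any other action in $A$ belongs to a clear type, so it lies in $R^{k+1}(\alpha)$. It is an $\alpha$-best reply to a conjecture consistent with $R^k(\alpha)$. That conjecture becomes consistent with $A$ after a change on $\bar E_t$, an event to which the type assigns probability at most $M^2q$. By (F1) and (F2), $A\subseteq R(\beta+\varepsilon')$. Hence $W(k,\beta+\varepsilon')\subseteq\bar E_t$, which proves (C.1).

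For $l\ge k$, the events $E(l,\beta)$ are contained in $W(k,\beta)$. A path lies in at most $nm$ of them, because each action of each realized type is eliminated at most once. Also, $W(l,\beta+\varepsilon')$ decreases with $l$. Averaging (C.1) over $k\le l<k+L$ gives
$$\mu(W(k+L,\beta+\varepsilon'))\le\frac{Knm}{L}\,\mu(W(k,\beta)).$$
Iterating $j$ times from $W(0,\alpha)$ gives $\mu(W(jL,\alpha+\varepsilon))\le(Knm/L)^j$. For $k\ge j$, take $L=\lfloor k/j\rfloor$. For $k<j$ the proposition is trivial once $K_j\ge j^j$. $\square$

## D. Proof of Proposition 9

We construct a map on $\mathbb R^t$ whose approximate fixed points are all close to the last basis vector, and then a game that computes it. Pushing a fixed point to the end of a long path is an idea of Hirsch et al. [24]; see also Lin and Sternfeld [25]. Using players as arithmetic gates is familiar from Daskalakis et al. [26]. The point here is that private information lets a fixed number of players compute in every dimension $t$.

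Let $e_1,\dots,e_t$ be the standard basis of $\mathbb R^t$, with the Euclidean norm. Let $Se_k=e_{k+1}$ for $k<t$ and $Se_t=0$, and let $S^*$ be the transpose. A *formula* is a finite sequence, independent of $t$, of the following operations on vectors and scalars:

1. the constant $e_1$, the sum of two vectors, $Sv$ and $S^*v$;
2. the inner product of two vectors;
3. a continuous function of finitely many scalars;
4. the vector with coordinates $v_k\,\chi(v'_k,v''_k,\lambda)$, where $\chi$ is continuous and $\lambda$ is a scalar.

Every formula is bounded and uniformly continuous on bounded sets, uniformly in $t$.

**Lemma D.1.** *There are a formula $\Phi$, whose values are probability vectors, and $\eta_0>0$ such that, for all $t$ and $\|v\|\le1$, the inequality $\|\Phi(v)-v\|\le\eta_0$ implies $\Phi(v)=e_t$.*

*Proof.* Let $\Lambda:[1,t]\to\mathbb R^t$ be the piecewise linear curve with $\Lambda(k)=e_k$, and let $\mathcal C$ be its image. Given $v$, put $u_k=(v_k-\frac1{10})^+$ and $u'_k=(v_k-\frac1{20})^+$, and
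$$p=\frac{u}{\max(\sum_ku_k,\,1/2)},\qquad d(v)=200\sum_{|j-k|\ge2}u'_ju'_k+4\Big(\frac45-\sum_ku_k\Big)^+,$$
where the double sum is over ordered pairs.

These are formulas. Since $(x-c)^+/x$ and $(x-c)^+/x^2$ extend continuously to $x=0$ when $c>0$, operations 4 and 2 give $u$, $u'$ and the sums of their coordinates. The double sum equals $(\sum_k u'_k)^2-\langle u',u'+2Su'\rangle$.

We have $d=0$ on $\mathcal C$. If $d(v)<1$, then $\sum_ku_k>1/2$, and no two positive coordinates of $u$ are at distance two or more. So in that case $p=\Lambda(s)$ for some $s$.

For $\alpha\in[0,1]$, with $p_0=p_{t+1}=0$, define
$$J_k=(p_{k-1}+p_k+p_{k+1})\min\{p_k,(\alpha-p_{k-1})^+\},\qquad U_\alpha(p)=p+SJ-S^*SJ.$$
This formula moves mass $J_k$ from $k$ to $k+1$ for each $k<t$. If $p=(1-x)e_k+xe_{k+1}$, then $J_k=\min(1-x,\alpha)$, $J_{k+1}=(\alpha+x-1)^+$, and the other coordinates of $J$ vanish. Therefore
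$$U_\alpha(\Lambda(s))=\Lambda(\min(s+\alpha,t)).$$
The mirror image gives a formula $U'_\beta$ with $U'_\beta(\Lambda(s))=\Lambda(\max(s-\beta,1))$.

Let $[x]$ be the truncation of $x$ to $[0,1]$, and set
$$\Phi(v)=\lambda\,U'_\beta(U_\alpha(p))+(1-\lambda)e_1,\qquad\alpha=[1-3d],\quad\beta=[3d-1],\quad\lambda=[3-3d].$$
As $d$ grows, $\Phi$ first moves forward along the curve, then backward, and finally returns to $e_1$. Its values are probability vectors. Suppose that $\|\Phi(v)-v\|\le\eta_0\le1/20$.

If $\Phi(v)\notin\mathcal C$, then $2/3<d<1$ and $\Phi(v)=\lambda\Lambda(s-1)+(1-\lambda)e_1$ with $s>3$. For $k=\lceil s\rceil$ we have $p_k>0$, so $v_k>1/10$, whereas $\Phi(v)_k=0$. This is a contradiction.

So $\Phi(v)\in\mathcal C$ and $d(\Phi(v))=0$. By uniform continuity, $d(v)\le1/60$ if $\eta_0$ is small enough, independently of $t$. Then $\alpha\ge19/20$ and $\Phi(v)=\Lambda(\min(s+\alpha,t))$. If $s+\alpha<t$, take $k=\lfloor s\rfloor$. Again $v_k>1/10$, while $\Phi(v)_k\le1-\alpha\le1/20$, a contradiction. Hence $\Phi(v)=e_t$. $\square$

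Identify $v\in\mathbb R^t$ with the random variable $\sum_kv_ka_{t+1-k}$. This is an isometry, under which $e_1=a_t$ and $e_t=a_1$. Let $\mathcal H$ be the space of all functions of $(a_1,\dots,a_t)$, and let $\Pi$ be the orthogonal projection of $\mathcal H$ onto these linear functions.

A *circuit* with input $f\in\mathcal H$ computes
$$Y_0=f,\qquad Y_l=E_{g_l}\big[G_l(Y_0,\dots,Y_{l-1},a_t)\big]\quad(1\le l\le L).$$
Here each $G_l$ is a polynomial, and each $g_l$ is one of $a,b,c,y,w$ or the empty stream. These data do not depend on $t$.

**Lemma D.2.** *For every $\eta>0$ there is a circuit such that $\|Y_L-\Phi(\Pi f)\|\le\eta$ for all $t$ and all $f\in\mathcal H$ with $\|f\|\le1$.*

*Proof.* Replace each continuous function in $\Phi$ by a polynomial close to it on the relevant compact set. In operation 4 the error is at most $\|v\|$ times the uniform error in $\chi$. By uniform continuity, we obtain a formula $\tilde\Phi$ within $\eta/2$ of $\Phi$ on the unit ball, for all $t$. It uses only $e_1$, sums, $S$, $S^*$, inner products, polynomials in scalars, multiplication by scalars, and the coordinatewise product $\odot$.

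By (2), each of the pairs of streams $(a,y)$, $(b,y)$, $(c,y)$ and $(b,w)$ is a sequence of independent pairs of fair signs with correlation $1/4$. The same holds for $(a_{s-1},w_s)_{2\le s\le t}$, and $a_t$ and $w_1$ are independent of these pairs and of each other. Also, $E_c[a_sb_{s'}]$ equals $c_s$ if $s=s'$ and $0$ otherwise. Therefore, for linear $f$ and $g$,
$$Sf=4^4E_aE_wE_bE_yf,\qquad S^*f=4^4E_aE_yE_bE_wf,$$
$$f\odot g=4^4E_aE_yE_c\big[f\cdot E_bE_yg\big],\qquad\langle f,g\rangle=E[fg].$$
So a circuit computes $\tilde\Phi$ exactly on linear inputs.

The right sides above are bounded linear or bilinear maps on all of $\mathcal H$, uniformly in $t$. For $\odot$, this holds because $f$ and $E_bE_yg$ are independent. The circuit is thus Lipschitz on the unit ball of $\mathcal H$, uniformly in $t$.

Finally, $E_aE_y$ multiplies a product of $k$ distinct coins $a_s$ by $16^{-k}$. Hence $(16E_aE_y)^m(f-Ef)$ lies in the unit ball and within $16^{-m}$ of $\Pi f$. Computing it first, with $m$ large, gives the required circuit. $\square$

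We now define the game. Assume $\eta\le\eta_0$, and take the circuit of Lemma D.2 with accuracy $\eta/2$. There are players $0,1,\dots,L$.

- Player 0 observes $a$ and acts in $[-1,1]$. Her target $G_0$ is the action of player $L$, truncated to $[-1,1]$.
- Player $l\ge1$ observes $g_l$ and has target $G_l(x_0,\dots,x_{l-1},a_t)$. She acts in an interval containing the range of this target over the preceding intervals.

All grids have mesh at most $\zeta$, and $\varepsilon=\zeta^2$.

Let $X_0,\dots,X_L$ be the actions in a Nash $\varepsilon$-equilibrium at date $t$. Put $f=E_aG_0$, so that $f\in\mathcal H$ and $|f|\le1$. Let $Y_l$ be the values of the circuit on input $f$; they lie in the same intervals as the $X_l$.

By (3), $\|X_0-f\|\le2\zeta$. Each $G_l$ is Lipschitz on the product of the intervals, and conditional expectations are contractions. Induction with (3) therefore gives $\|X_l-Y_l\|\le C\zeta$ for all $l$, where $C$ depends only on the circuit.

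Since $\Phi(\Pi f)$ is a probability vector, as a random variable it is a function of $a$ with values in $[-1,1]$. Truncation and $E_a$ both leave it unchanged. Hence
$$\|f-\Phi(\Pi f)\|\le\|X_L-\Phi(\Pi f)\|\le\eta/2+C\zeta.$$
Choose $\zeta$ with $(C+2)\zeta\le\eta/2$. Applying $\Pi$ gives $\|\Pi f-\Phi(\Pi f)\|\le\eta_0$. By Lemma D.1, $\Phi(\Pi f)=e_t=a_1$, and so $\|X_0-a_1\|\le\eta$. $\square$
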